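# Game Redesign for Correlated Targets: Optimal Rates and the Need for a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who may alter the losses of a repeated game is known to be able to force any single action profile on no-regret players at sublinear cost. We ask which distributions over action profiles can be forced when the designer cannot send recommendations or signals.

If the horizon $T$ is known, every distribution can be forced. Against regret $O(T^\alpha)$ with $\alpha\ge 1/2$, the optimal sum of design cost and frequency error is $\Theta(T^{1-(1-\alpha)/\kappa})$. Here $\kappa-1$ is the number of times the busiest player changes action on the best tour of the target's support. This rate is exact whenever the target losses are below their maximum and the support carries no mixed rest point of the game.

If the horizon is unknown, no correlated distribution can be forced in any game, whatever the designer spends. Both negative results use independent bandit learners and hold against all adaptive, randomized designers.

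## 1 Introduction

Take the volunteer's dilemma with $M\ge3$ players as the original game. One volunteer is enough to serve everybody, so the efficient and fair outcome has each player volunteer alone in a $1/M$ share of the rounds. This outcome is neither an action profile nor a profile of independent mixed strategies. It is a correlated distribution. The players run no-regret algorithms, see only their own losses, and have no means of agreeing on whose turn it is.

Ma, Wu and Zhu [7] introduced game redesign, in which an outside designer replaces the loss function in every round and pays for the change at the profile actually played. Against regret $O(T^\alpha)$, they force any one profile at cost $O(T^\alpha)$ when its losses lie in the interior of the allowed range. At the boundary their cost is $O(T^{(1+\alpha)/2})$. Both of their motivating designers have reason to want more than one profile:

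- A benevolent designer often needs several profiles to make an efficient outcome fair.
- A malicious designer may want to impose a pattern of collusion, such as bid rotation with prescribed shares.

Earlier methods do not reach such targets. Making the target the only coarse correlated equilibrium of a fixed game rarely works, because a unique coarse correlated equilibrium is pure or of matching-pennies type [10]. Zhang et al. [13], building on $k$-implementation [8], steer learners to mixed and correlated equilibria with payments, but they do so by sending advice. They also exhibit a mixed equilibrium that sublinear payments cannot reach without advice.

Forcing several profiles in turn meets an obstacle pointed out in [14], where it is removed with signals: a player who has accumulated negative regret can ignore later incentives. Controllability results [15] assume a known learning rule. For lower bounds in the redesign model, the closest result is $\Omega(T^\alpha)$, for one bandit player and one target arm [6].

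We show that correlation can be forced without communication, and we determine its price. Three ideas are involved.

1. **Use incentives of increasing size.** If each new instruction to a player is backed by a much larger dominance gap than the previous one, her earlier negative regret is negligible. Every target can then be forced (Theorem 1). The rate depends on the number $\kappa$ of gap sizes that must fit between $T^{\alpha-1}$ and $1$.
2. **A learner can profit from being moved.** There is a bandit learner with $O(\sqrt T)$ regret whose mixed strategy changes appreciably only $O(\log T)$ times. Keeping the running frequencies close to a correlated target takes more changes than that. Hence the designer needs a deadline (Theorem 3).
3. **A learner can spend that profit on resistance.** By probing unwanted actions for as long as she can afford to, she makes increasing gaps unavoidable. This gives a matching lower bound, even against designers who follow no schedule and try to exploit the players' interaction (Theorem 5).

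For example, against $O(\sqrt T)$ regret, fair volunteering has optimal rate $\Theta(T^{5/6})$ for every $M\geq 3$. It cannot be forced at all if $T$ is unknown.

## 2 The Game Redesign Problem with a Target Distribution

Player $i\in[M]$ has a finite action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le K$. Let $\mathcal A=\prod_i\mathcal A_i$. We scale the allowed loss range to $[0,1]$, so the original game is $\ell^o:\mathcal A\to[0,1]^M$. Functions on $\mathcal A$ extend to distributions by taking expectations. The designer has a target $\mu\in\Delta(\mathcal A)$ with support $S$, and we write $\mu_{\min}=\min_{a\in S}\mu(a)$. The interaction is that of [7].

> **Protocol.** For $t=1,\dots,T$:
> 1. The designer chooses $\ell^t:\mathcal A\to[0,1]^M$, possibly at random and depending on the past.
> 2. The players draw their actions with independent private randomness, forming $a^t$.
> 3. Player $i$ observes $\ell_i^t(a^t)$ and nothing else.

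Let $N^T(a)$ be the number of rounds with $a^t=a$. The designer wants two quantities to be small:

1. the frequency error $D^T=\sum_a|N^T(a)-T\mu(a)|$;
2. the design cost $C^T=\sum_{t\le T}\|\ell^t(a^t)-\ell^o(a^t)\|_1$.

Put $J^T=D^T+C^T$. The designer *forces* $\mu$ if $\mathbf E[J^T]=o(T)$. When $\mu$ is a point mass, these are the two goals of [7]. Using another norm in the cost changes only constants.

**Definition 1 (Switching number).** For an ordering of a nonempty set $S\subseteq\mathcal A$, count for each player how often her action changes between consecutive profiles. Let $\kappa(S)$ be one plus the minimum, over orderings, of the largest of these counts. Set $\kappa(\emptyset)=1$.

**Definition 2 (Rest points).** A *rest point* of $\ell^o$ is a product distribution $x$ such that, for every $i$, the loss $\ell_i^o(b,x_{-i})$ is the same for all $b\in\operatorname{supp}x_i$. It is *mixed* if it is not a point mass. Let $S^\circ$ be obtained from $S$ by deleting the support of every mixed rest point whose support is contained in $S$.

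We use three properties of a target.

- It is *interior* if $\ell_i^o(a)<1$ for all $i$ and all $a\in S$.
- It is *regular* if $S^\circ=S$.
- It is *separated* if no two profiles of $S$ differ in exactly one coordinate.

**Remark.** A separated target is regular in every game. Every target is regular if each player ranks her actions strictly and independently of the others' actions, as in the prisoner's dilemma. If $S$ contains no $2\times2$ subgame, the target is regular in every game without payoff ties.

## 3 Assumptions on the Players

From the viewpoint of player $i$, the designer and the other players form an adaptive adversary, which chooses the loss vector $\ell_t(\cdot)=\ell_i^t(\cdot,a_{-i}^t)$. When discussing one player, we drop her index and write time as a subscript.

**Definition 3 ($R$-learner).** A bandit algorithm with horizon $T$ is an *$R$-learner* if, against every adaptive adversary,
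$$\mathbf E\Big[\max_b\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(b)\big)\Big]\le R .$$

The designer knows that all players are $R$-learners for some given $R\le T$. For example, EXP3.P has $R=O(\sqrt T)$ [2].

**Remark.** The same bound holds at every earlier time, since the adversary may set all later losses to zero.

Our upper bound holds for all $R$-learners. In our lower bounds the learners are fixed first, and the designer may know their algorithms. Constants in asymptotic notation may depend on the game and the target.

## 4 The Staircase Design

The designer visits the profiles of $S$ one after another. As in [7], the current profile is made strictly dominant while its own losses are kept essentially unchanged. The new ingredient is the size of the dominance gap. It starts very small, and a player's gap is multiplied by $1/\epsilon$ whenever she is asked to change action.

> **Algorithm 1: Staircase Design**
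>
> 1. Order $S$ so as to attain $\kappa=\kappa(S)$. Form a schedule $b^1,\dots,b^T$ by listing each $a\in S$, in this order, $\lfloor T\mu(a)\rfloor$ or $\lceil T\mu(a)\rceil$ times.
> 2. If the target is interior, set $k=\kappa$ and $\rho=1-\max_{i,\,a\in S}\ell_i^o(a)$. Otherwise set $k=\kappa+1$ and $\rho=1$. Let $\epsilon=(R/T)^{1/k}$.
> 3. Let $r_i(t)\le\kappa$ be one plus the number of changes in $b_i^1,\dots,b_i^t$, and let $w_i^t=\rho\,\epsilon^{k-r_i(t)}$. In round $t$ use
> $$\ell_i^t(a)=\min\{\ell_i^o(b^t),\,1-w_i^t\}+w_i^t\,\mathbb 1[a_i\ne b_i^t].\tag{1}$$

These losses lie in $[0,1]$. A round with $a^t=b^t$ costs nothing if the target is interior. Otherwise it costs at most $M\epsilon$, because then $w_i^t\le\epsilon$.

**Theorem 1.** *For every game, every target and all $R$-learners, Algorithm 1 achieves*
$$\mathbf E[J^T]\le\Big(\frac{2M(M+2)\kappa}{\rho}+M\Big)\,T\Big(\frac RT\Big)^{1/k}+|S| .$$
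*In particular, every target can be forced when $R=o(T)$.*

*Proof.* Fix a player $i$ and a maximal interval on which $b_i^t$ is constant. Let $b$ be this action, let $w$ be her gap on the interval, and let $X$ count the rounds of the interval in which she does not play $b$.

Consider her regret against $b$ at the end of the interval. The interval contributes $wX$. All her earlier gaps are at most $\epsilon w$, so the earlier rounds contribute at least $-\epsilon wT$. Since $w\ge\rho\epsilon^{k-1}$ and $R=\epsilon^kT$,
$$\mathbf E[X]\le\frac Rw+\epsilon T\le\frac{2\epsilon T}{\rho}.$$

There are at most $M\kappa$ pairs of a player and an interval. So the expected number of rounds with $a^t\ne b^t$ is at most $2M\kappa\epsilon T/\rho$. Each such round adds at most $2$ to $D^T$ and at most $M$ to $C^T$. The other rounds cost at most $M\epsilon T$ in total, and rounding the schedule adds at most $|S|$ to $D^T$. ∎

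**Remark.** The regret argument is unaffected if we add to $\ell_i^t$ a term that does not depend on $a_i$. Suppose that $M\ge2$, that $\ell^o$ is constant-sum, and that its losses on $S$ lie in $[\rho,1-\rho]$ for some $\rho>0$. Use this $\rho$, and subtract from (1) the average of the other players' penalty terms. The redesigned games are then constant-sum, and the bound is the same.

## 5 Limits of Game Redesign

### 5.1 Algorithm: The Steady Learner

Our first learner puts most of her weight on a slow copy of Hedge [4] and a small weight $\phi$ on a fast copy. The slow copy moves only when some action has clearly outperformed it. The fast copy collects part of that advantage, and the proceeds pay for making the slow copy slower still.

Financing a change of parameters with certified negative regret is an idea we take from [3]. The loss estimates use implicit exploration [5, 9]. We discard half of the feedback to leave room for the probes of Section 5.3.

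Hedge with rate $\eta$ plays each action with probability proportional to $\exp(-\eta Z)$, where $Z$ is the action's total loss since the last reset.

> **Algorithm 2: Steady Learner**
>
> **Input:** horizon $T$, weight $\phi\in(0,\frac12]$, initial scale $\theta_0\ge\theta_{\min}(T):=2K\sqrt T/\phi$.
>
> Set $\gamma=T^{-1/2}$, $n=\lceil10K/\phi^2\rceil$ and $\theta=\theta_0$. Maintain a slow Hedge distribution $s_t$ with rate $1/\theta$ and a fast one $f_t$ with rate $\gamma$. Time is divided into *blocks*. The *anchor* $\sigma$ of a block is the value of $s_t$ in its first round. In round $t$:
>
> 1. Draw $u_t\sim p_t=(1-\phi)s_t+\phi f_t$ and an independent fair bit $h_t$. Play $u_t$.
> 2. Update both copies with the losses $z_t(b)=2h_t\ell_t(b)\mathbb 1[u_t=b]/(p_t(b)+\gamma)$.
> 3. If $s_{t+1}(b)\ge e^\phi\sigma(b)$ for some $b$, the block is complete. Reset the fast copy. After every $n$-th complete block, also double $\theta$ and reset the slow copy.

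**Lemma 2.** *Let $\theta_t$ be the scale after round $t$. The following hold against every adversary, even one that sees all of the learner's past randomness.*

1. *Throughout a block, $\|s_t-\sigma\|_1\le2\phi$ and $\|p_t-\sigma\|_1\le4\phi$.*
2. *We have $\theta_T\le\max\{\theta_0,8T/\phi\}$, and there are at most $n(1+\log_2(\theta_T/\theta_0))$ blocks.*
3. *There is a random variable $W\ge0$ with $\mathbf E[W]\le9K\sqrt T$ such that, for all $t\le T$ and all $b$,*
$$\sum_{j\le t}\big(\ell_j(u_j)-\ell_j(b)\big)\le4K\theta_0-3K\theta_t+W.$$

The proof is in Appendix A.

### 5.2 Design Without a Deadline

The designs of [7] do not use $T$, whereas Algorithm 1 does. This is unavoidable. A *horizon-free* designer is a single strategy for the infinitely repeated protocol.

**Theorem 3.** *Suppose $\mu$ is not a rest point of $\ell^o$. There are bandit learners, with expected regret $O(\sqrt T)$ simultaneously for all $T$, against which every horizon-free designer has*
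$$\limsup_{T\to\infty}\mathbf E[J^T]/T>0 .$$
*If $\mu$ is not a product distribution, the same holds with $D^T$ in place of $J^T$.*

*Proof.* We choose $\phi$ at the end, as a function of $\ell^o$ and $\mu$ only.

**The learners.** Round 1 is played arbitrarily. Period $j\ge1$ consists of the rounds in $(2^{j-1},2^j]$. In period $j$, each player runs Algorithm 2 with horizon $2^{j-1}$ and initial scale
$$\theta^j_{\rm in}=\max\{\theta_{\min}(2^{j-1}),\ \theta^{j-1}_{\rm out}/2\},$$
where $\theta^j_{\rm out}$ is her scale at the end of period $j$ and $\theta^0_{\rm out}=1$.

By Lemma 2(3), her regret in period $j$ is at most
$$4K\theta_{\min}(2^{j-1})+W_j+2K\theta^{j-1}_{\rm out}-3K\theta^j_{\rm out}.$$
For an unfinished period, the same bound holds without the last term. Over all periods, the terms involving $\theta_{\rm out}$ sum to at most $2K$. Thus her expected regret is $O(\sqrt T)$ at every time $T$.

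By Lemma 2(2), $\theta^j_{\rm out}=O(2^j)$, and period $j$ has at most $n(2+\log_2(\theta^j_{\rm out}/\theta^{j-1}_{\rm out}))$ blocks. So all players together begin at most $Mn(3j+O(1))$ blocks in the first $j$ periods.

**Most rounds must resemble the target.** Suppose a designer achieves $\mathbf E[D^t]=o(t)$. Fix an integer $q$ with $2^{-q}\le\phi$. By averaging, for infinitely many $j$ the expected number of blocks begun in periods $j-q+1,\dots,j$ is at most $4qMn$. Let $T=2^j$ tend to infinity along these $j$.

Fix a power of two $H\ge\max\{2^q,4qMn/\phi\}$, and cut $[1,T]$ into $H$ equal windows. Call a window *calm* if it lies after round $2^{j-q}$ and no block begins in it. The expected fraction of windows that are not calm is at most $2\phi$.

Let $p^t$ be the product of the players' strategies in round $t$. The counts in a window are the difference of the counts at its endpoints. Hence the empirical distribution of each window is within $o(1)$ of $\mu$ in expected $\ell_1$ distance. By the variance bound for martingales, so is the window's average of $p^t$.

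In a calm window, any two of the $p^t$ are within $8M\phi$ of each other, by Lemma 2(1). Therefore
$$\frac1T\sum_{t\le T}\mathbf E\|p^t-\mu\|_1\le8M\phi+4\phi+o(1)\le12M\phi+o(1).\tag{2}$$

**The contradiction.** Each $p^t$ is a product distribution, and these form a closed set. If $\mu$ is not a product, (2) is false for small $\phi$.

Now let $\mu$ be a product that is not a rest point, and suppose also that $\mathbf E[C^T]=o(T)$. There are a player $i$ and an action $b\in\operatorname{supp}\mu_i$ with
$$g:=\ell_i^o(\mu)-\ell_i^o(b,\mu_{-i})>0.$$
Put $d^t(a)=|\ell_i^t(a)-\ell_i^o(a)|$. Then $\sum_t\mathbf E[d^t(p^t)]=o(T)$, so (2) gives $\sum_t\mathbf E[d^t(\mu)]\le12M\phi T+o(T)$. Also $d^t(b,\mu_{-i})\le d^t(\mu)/\mu_i(b)$.

Using (2) twice more, the expected regret of player $i$ against $b$ satisfies
$$\sum_t\mathbf E\big[\ell_i^t(p^t)-\ell_i^t(b,p_{-i}^t)\big]\ge gT-12M\phi\Big(3+\frac1{\mu_i(b)}\Big)T-o(T).$$
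For small $\phi$ this is linear in $T$, which contradicts her regret bound. ∎

Combined with [7], this gives a characterization in games without mixed rest points: a horizon-free designer can force exactly the single profiles.

### 5.3 Algorithm: The Ladder Learner

The second learner usually follows a steady learner, but she also probes each *active* action with a small probability $\delta$. She retires an action only after gaining a large lead over it. Once every action has been retired, she has negative regret against all of them. This pays for a new stage with a higher threshold. Budgeting exploration in this way is reminiscent of conservative bandits [12].

> **Algorithm 3: Ladder Learner**
>
> **Input:** $T$, $R$, $\phi\in(0,\frac12]$ and $\lambda\ge2$. Set $\delta=1/(8K^2\lambda)$ and $\beta_r=R\lambda^r$.
>
> In *stage* $r=1,2,\dots$, begin with the active set $Q$ containing all actions. Perform *runs* until $Q$ is empty. A run starts a fresh copy of Algorithm 2 with horizon $T$ and $\theta_0=\theta_{\min}(T)$, and sets $\hat Y(b)=0$ for $b\in Q$. In each round of the run:
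>
> 1. Draw $u_t$ and $h_t$ as in Algorithm 2.
> 2. If $h_t=0$, select at most one action to probe, each $b\in Q$ with probability $2\delta$. Play the probed action if there is one, and $u_t$ otherwise.
> 3. Update Algorithm 2, which needs feedback only when $h_t=1$. For each $b\in Q$, add $\ell_t(a_t)\big(\mathbb 1[b\text{ is probed}]/\delta-2h_t\big)$ to $\hat Y(b)$.
> 4. If $\hat Y(b)\ge\beta_r$ for some $b$, remove $b$ from $Q$ and end the run.

At most one counter increases in a round, so each completed run retires exactly one action. Given $\ell_t$ and $u_t$, the increment of $\hat Y(b)$ has mean $\ell_t(b)-\ell_t(u_t)$. In stage $r$ we always have $\hat Y(b)\le\beta_r+1/\delta$.

**Lemma 4.** *Let $R\ge100K^3\sqrt T/\phi$. Run Algorithm 3 against any adversary until a stopping time that is at most $T$. Let $P_r$ be the probability that at least $r-1$ stages are complete by then. The expected regret at that time is at most*
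$$\tfrac34R-\tfrac14\sum_{r\ge1}\beta_{r-1}P_r .$$

The proof is in Appendix A.

### 5.4 The Optimal Rate

**Theorem 5.** *Fix any game and target, and let $k=\kappa(S^\circ)$. There are $c_0,c>0$ with the following property. Suppose $c_0\sqrt T\le R=O(T^\alpha)$ for some $\alpha<1$. Then, for all large $T$, there are $R$-learners against which every designer has*
$$\mathbf E[J^T]\ge c\,T(R/T)^{1/k}.$$
*If the target is separated, the same bound holds for $\mathbf E[D^T]$ alone.*

The idea is that a successful designer must, for each $a\in S^\circ$, at some time reduce every active set $Q_i$ to $\{a_i\}$. Changing the sole survivor of an active set requires a new stage. So some player climbs $k-1$ stages, and she then has enough negative regret to spoil the final count.

*Proof.* Let $\lambda=(T/R)^{1/k}$, so that $\beta_{k-1}=T/\lambda$. Put $m=\lfloor\beta_{k-1}/4\rfloor$ and $\tau=T-m$. If $k=1$, take $\phi=\frac12$. Otherwise $\phi$ is fixed in Step 1. Let $c_0=100K^3/\phi$.

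Each player runs Algorithm 3, with one exception. If she has completed at least $k-1$ stages at the end of round $\tau$, she draws one action uniformly at random and plays it in all of the last $m$ rounds. This adds at most $\beta_{k-1}P_k/4$ to her expected regret. By Lemma 4, she is an $R$-learner.

Let $G$ be the event that the exception applies to some player. Condition on the first $\tau$ rounds and suppose that $G$ holds. That player's final count of a fixed action takes two values that are $m$ apart, each with probability at least $1/K$. So the conditional expectation of $D^T$ is at least $m/K=\Omega(T/\lambda)$. If $k=1$, then $G$ always holds and we are done.

Assume $k\ge2$. It suffices to find an event $\mathcal E$ of probability $1-o(1)$ such that $J^T=\Omega(\delta T)$ on $\mathcal E\setminus G$. Indeed, $\delta T=\Theta(T/\lambda)$, and one of $G$ and $\mathcal E\setminus G$ then has probability at least $1/3$. Our assumptions on $R$ give
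$$1/\delta=O(T^{1/4}),\qquad\delta\to0,\qquad\omega:=\beta_{k-1}+T^{7/8}=o(T/\log T).$$

**Step 1: a compactness constant.** Let $x$ be a product distribution, and let $Q=(Q_i)_i$ be a tuple of nonempty sets of actions. Put $\nu_i(b)=1$ if $b\in Q_i$, and $\nu_i(b)=x_i(b)$ otherwise. Define
$$\Gamma(x,Q)=\max_{i,b,b'}\ \nu_i(b)\nu_i(b')\Big(\Pr_{a\sim x}\big[(b,a_{-i})\notin S\big]+\big|\ell_i^o(b,x_{-i})-\ell_i^o(b',x_{-i})\big|\Big).$$
Say that $Q$ *isolates* $a$ if $Q_i=\{a_i\}$ for all $i$.

Suppose that $\Gamma(x,Q)=0$ and $x(a)>0$ for some $a\in S^\circ$. Then $x$ is a rest point supported in $S$, so it is the point mass at $a$. If some $Q_i$ contained an action $b\ne a_i$, then $(b,a_{-i})$ would lie in $S$ and give player $i$ the same loss as $a$. The even mixture of these two profiles would be a mixed rest point, contradicting $a\in S^\circ$. Hence $Q$ isolates $a$.

By continuity and compactness, there is $\Gamma_0>0$ such that
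$$\Gamma(x,Q)\ge\Gamma_0\quad\text{if } a\in S^\circ,\ x(a)\ge\mu_{\min}/2,\text{ and }Q\text{ does not isolate }a.\tag{3}$$
Let $C_1=15M+6K+8$. Fix $\phi$ with $C_1\phi\le\Gamma_0/2$ and $5M\phi\le\mu_{\min}/4$. Implied constants below may depend on $\phi$.

**Step 2: the event $\mathcal E$.** Let $\mathcal F_t$ contain everything that happens before the players randomize in round $t$, including $\ell^t$. Given $\mathcal F_t$, the profile $a^t$ has a product law $\pi^t$. For $t\le\tau$,
$$\pi_i^t(b)=(1-\delta|Q_i|)\,p_i^t(b)+\delta\,\mathbb 1[b\in Q_i].$$
Define $v_i^t(a)=1$ for $a\notin S$, and $v_i^t(a)=|\ell_i^t(a)-\ell_i^o(a)|$ for $a\in S$.

For every profile $a$, player $i$ and action $b$, consider the sequences
$$\mathbb 1[a^t=a],\qquad v_i^t(a^t)/\delta,\qquad\ell_t(b),\qquad\ell_t(u_t),\qquad z_t(b)\mathbb 1[s_t(b)\ge\phi],$$
together with the increments of $\hat Y(b)$, taken to be zero when $b$ is inactive. Let $\mathcal E$ be the event that both of the following hold.

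- On every subinterval of $[1,\tau]$, the sum of each sequence is within $T^{7/8}$ of the sum of its $\mathcal F_t$-conditional means.
- Every run in a stage below $k$ has $W\le T^{7/8}$ in Lemma 2.

All terms of these sequences are $O(T^{1/4})$ in absolute value, and there are at most $MKk$ such runs. The Azuma and Markov inequalities, with a union bound, give $\Pr(\mathcal E)=1-o(1)$.

From now on, fix an outcome in $\mathcal E\setminus G$. Cut $[1,\tau]$ wherever some player begins a block, including the first block of a run. Call the pieces *cells*. Each player has at most $Kk$ runs, so by Lemma 2(2) there are $O(\log T)$ cells.

On a cell $I$, the active sets $Q^I$, the scales and the product of anchors $\sigma^I$ are constant. For large $T$,
$$\|\pi_i^t-\sigma_i^I\|_1\le4\phi+2K\delta\le5\phi\qquad(t\in I).\tag{4}$$

Fix a cell $I$ and a player $i$. Call her action $b$ *heavy* if $\sigma_i^I(b)\ge3\phi$, and *watched* if it is heavy or active. Write
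$$\bar\ell_t(b)=\ell_i^t(b,\pi_{-i}^t),\qquad g_t(b)=\bar\ell_t(b)-\langle p_t,\bar\ell_t\rangle .$$

**Step 3: watched actions have nearly equal redesigned losses.** Let $b$ be active, and let $P\subseteq[1,\tau]$ be an initial segment of the current run. Let $\theta$ be the scale at the end of $P$. Then
$$3K\theta-O(\omega)\le\sum_{t\in P}g_t(b)\le O(\omega).$$
The left inequality follows from Lemma 2(3) and $\mathcal E$. The right one follows from $\hat Y(b)\le\beta_{k-1}+1/\delta$ and $\mathcal E$.

An active action always exists, so the scale on $I$ is $O(\omega)$. Also, $I$ is the difference of two initial segments, so $|\sum_{t\in I}g_t(b)|=O(\omega)$ for every active $b$.

Next let $b$ and $b'$ be heavy. By Lemma 2(1), their slow probabilities stay in $[\phi,1]$ on $I$. Each update within $I$ changes $\ln(s_t(b)/s_t(b'))$ by $-(z_t(b)-z_t(b'))/\theta$. So the sum of $z_t(b)-z_t(b')$ over all rounds of $I$ but the last has absolute value at most $2\theta\ln(1/\phi)=O(\omega)$.

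The conditional mean of $z_t(b)$ is $\bar\ell_t(b)p_t(b)/(p_t(b)+\gamma)$, which is within $2\gamma/\phi$ of $\bar\ell_t(b)$. The same holds for $b'$. Hence
$$\Big|\sum_{t\in I}\big(\bar\ell_t(b)-\bar\ell_t(b')\big)\Big|=O(\omega).$$
Average this over $b'\sim\sigma_i^I$. The actions that are not heavy have total mass at most $3K\phi$, and $\|p_t-\sigma_i^I\|_1\le4\phi$. We conclude that every watched $b$ satisfies
$$\Big|\sum_{t\in I}g_t(b)\Big|\le(3K+4)\phi|I|+O(\omega).\tag{5}$$

**Step 4: altering watched actions is costly.** Let
$$V_I=\sum_{t\in I}\big(\mathbb 1[a^t\notin S]+\|\ell^t(a^t)-\ell^o(a^t)\|_1\big).$$
Then $\sum_{t\in I}v_i^t(a^t)\le V_I$ and $\sum_IV_I\le J^T$. For large $T$, a watched action $b$ has $\pi_i^t(b)\ge\delta$ throughout $I$. Therefore
$$\sum_{t\in I}v_i^t(b,\pi_{-i}^t)\le\sum_{t\in I}v_i^t(\pi^t)/\delta\le V_I/\delta+\omega .$$
The function $v_i^t$ dominates both $\mathbb 1[\,\cdot\notin S]$ and $|\ell_i^t-\ell_i^o|$. By (4), each of
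$$|I|\Pr_{a\sim\sigma^I}\big[(b,a_{-i})\notin S\big]\qquad\text{and}\qquad\Big|\sum_{t\in I}\bar\ell_t(b)-|I|\,\ell_i^o(b,\sigma_{-i}^I)\Big|$$
is thus at most $V_I/\delta+5M\phi|I|+\omega$.

Together with (5), this bounds the terms of $\Gamma(\sigma^I,Q^I)$ in which both actions are watched. Every other term is at most $6\phi$. So
$$|I|\,\Gamma(\sigma^I,Q^I)\le3V_I/\delta+C_1\phi|I|+O(\omega).\tag{6}$$

**Step 5: some profile is missed.** Within a stage, a player's active set is a singleton only in the last run. Since $G$ fails, every player spends rounds $1,\dots,\tau$ in stages $1,\dots,k-1$. So, along the sequence of profiles isolated during these rounds, each coordinate changes at most $k-2$ times.

If this sequence contained all of $S^\circ$, ordering $S^\circ$ by first appearance would give $\kappa(S^\circ)\le k-1$. Hence some $a\in S^\circ$ is never isolated.

By (3) and (6), a cell with $\sigma^I(a)\ge\mu_{\min}/2$ has length at most $6V_I/(\Gamma_0\delta)+O(\omega)$. Summing over the cells and using (4) and $\mathcal E$,
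$$N^\tau(a)\le\sum_I|I|\,\sigma^I(a)+5M\phi T+\omega\le\tfrac34\mu_{\min}T+\frac{6J^T}{\Gamma_0\delta}+O(\omega\log T).$$
On the other hand, $N^\tau(a)\ge\mu_{\min}T-D^T-m$. Both $m$ and $\omega\log T$ are $o(T)$. It follows that $J^T=\Omega(\delta T)$, as required.

**Separated targets.** Here $S^\circ=S$. Delete the loss differences from the definitions of $\Gamma$, $v_i^t$ and $V_I$, so that $\sum_IV_I\le D^T$. Statement (3) remains true, because every unilateral change of a profile in $S$ leaves $S$. Step 3 is not needed, and Steps 4 and 5 give $D^T=\Omega(\delta T)$. The bound on the event $G$ already concerned $D^T$. ∎

Theorems 1 and 5 together give our main result.

**Corollary 6.** *Let the target be interior and regular. Let $R=c_1T^\alpha$, where $\alpha\in[\frac12,1)$ and $c_1\ge c_0$. Then*
$$\inf_{\text{designer}}\ \sup_{R\text{-learners}}\ \mathbf E[J^T]=\Theta\big(T^{1-(1-\alpha)/\kappa(S)}\big).$$

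Every $\mu$ is interior and regular in some game. So for every $\mu$, this is also the exact worst-case rate over the games in which $\mu$ is interior.

**Remark.** The lower bound on $D^T$ alone requires several players. A single player can be held to any frequencies with error $O(R)$ if cost is ignored. Give each action loss $0$ until its quota is filled and loss $1$ afterwards. Some action is never penalized, so the number of excess plays equals the regret.

**Remark.** Regularity cannot be dropped. In matching pennies, the uniform target has $\kappa=3$. However, the four regret inequalities bound the cyclic differences of the four counts, so leaving the game alone gives $\mathbf E[J^T]=O(R)$. The example also shows that "rest point" cannot be replaced by "point mass" in Theorem 3.

The same rate governs steering with bounded nonnegative payments [13] when there is no advice. For the following targets, no further assumption on the game is needed.

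**Corollary 7.** *Suppose instead that the designer must choose $\ell^t$ with $0\le\ell^o-\ell^t\le2$, so that $C^T$ is the total payment. Let $\mu$ be any mixture of strict Nash equilibria of any game, and let $R=c_1T^\alpha$ with $\alpha\in[\frac12,1)$ and $c_1$ sufficiently large. The optimal worst-case value of $\mathbf E[J^T]$ is $\Theta(T^{1-(1-\alpha)/\kappa(S)})$, and the lower bound holds for $\mathbf E[D^T]$ alone.*

*Proof.* Two strict equilibria cannot differ in exactly one coordinate. So the target is separated, and Theorem 5 applies after rescaling $[-2,1]$ to $[0,1]$.

For the upper bound, let $\rho>0$ be the least increase in a player's loss caused by her unilateral deviation from a profile of $S$. Run Algorithm 1 with this $\rho$ and with $k=\kappa$. Replace the first term of (1) by $\ell_i^o(b^t)$ when $a_{-i}=b_{-i}^t$, and by $-1$ otherwise. The resulting payments lie in $[0,2]$ and vanish at $b^t$. The dominance gaps are unchanged, so the proof of Theorem 1 applies. ∎

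## 6 Examples

We evaluate the theorems on the four games used in [7], with $\alpha=\frac12$. Each target below is interior and separated. The stated rate is therefore optimal, and no additional spending can reduce the order of the error. By Theorem 3, none of these targets can be forced without a deadline.

| Game | Target is uniform over | $\kappa$ | Optimal rate |
|---|---|---|---|
| Volunteer's dilemma, $M\ge3$ | the profiles with exactly one volunteer | 3 | $T^{5/6}$ |
| Tragedy of the commons | the efficient splits $(5,15),\dots,(15,5)$ | 11 | $T^{21/22}$ |
| Prisoner's dilemma | (mum, mum) and (fink, fink) | 2 | $T^{3/4}$ |
| Rock-paper-scissors | the three ties | 3 | $T^{5/6}$ |

In the first row, a player whose turn is neither first nor last changes action twice. In the other rows, every step of a tour changes both actions.

The choice of tour matters in general. Let $M\ge2$ be a power of two, let each player have two actions of which one is strictly dominant, and let $\mu$ be interior with full support. On any tour, some player changes action at least $\lceil(2^M-1)/M\rceil=2^M/M$ times. Wagner and West [11] constructed a cyclic Gray code in which every bit changes exactly $2^M/M$ times (see also [1]). Hence $\kappa=2^M/M+1$, and the optimal rate is attained by following a balanced Gray code.

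## 7 Conclusion and Future Work

Given a deadline, a designer can force any distribution of play on no-regret learners without communicating with them. For interior regular targets, the optimal exponent depends only on the regret rate and on one combinatorial parameter of the support. Without a deadline, only rest points of the original game can be forced.

Three questions remain open.

- For regular targets on the boundary, our upper bound uses $\kappa+1$ and our lower bound uses $\kappa$.
- For interior targets that are not regular, the two bounds use $\kappa(S)$ and $\kappa(S^\circ)$.
- We have not determined which mixed rest points a horizon-free designer can force.

Our lower bounds use learners built to resist redesign. A particular algorithm such as EXP3.P may be cheaper to control.

## Appendix A: Additional Proofs

### Proof of Lemma 2

For an interval $I$, write
$$Z_I(b)=\sum_{t\in I}z_t(b),\qquad U_I=\sum_{t\in I}\sum_bp_t(b)z_t(b)^2.$$
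Note that $\langle p_t,z_t\rangle\le2$, that $s_t\le2p_t$, and that $f_t\le p_t/\phi$.

We use the standard bound for Hedge on nonnegative losses (see [2]). If $x_t$ is Hedge with rate $\eta$, reset at the start of $I$, then for every $b$,
$$\sum_{t\in I}\langle x_t,z_t\rangle-Z_I(b)\le\frac{\ln K}\eta+\frac\eta2\sum_{t\in I}\sum_{b'}x_t(b')z_t(b')^2.\tag{7}$$

**Property 1.** During a block, $s_t\le e^\phi\sigma$. Hence
$$\|s_t-\sigma\|_1=2\sum_b(s_t(b)-\sigma(b))^+\le2(1-e^{-\phi})\le2\phi.$$
Also $\|p_t-s_t\|_1\le2\phi$.

**Property 2.** Let $I$ be an initial segment of a block with scale $\theta$. Let $s'$ be the slow distribution after the last update in $I$, before any reset. By Jensen's inequality,
$$\frac{s'(b)}{\sigma(b)}=\frac{e^{-Z_I(b)/\theta}}{\prod_{t\in I}\langle s_t,e^{-z_t/\theta}\rangle}\le\exp\Big(\frac{\sum_{t\in I}\langle s_t,z_t\rangle-Z_I(b)}\theta\Big).$$
The largest of these ratios is at least $1$, and it is at least $e^\phi$ if $I$ is a complete block. Thus
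$$\sum_{t\in I}\langle s_t,z_t\rangle-\min_bZ_I(b)\ge\phi\theta\,\mathbb 1[I\text{ is complete}].\tag{8}$$
The left side is at most $4T$. So a block can be completed only if $\theta\le4T/\phi$. This gives the bound on $\theta_T$. The count of blocks follows because each scale is used for at most $n$ blocks.

**Property 3.** Apply (7) to the fast copy and subtract (8). Since $\theta\ge2K\sqrt T/\phi$, we have $\phi\sqrt T\ln K\le\phi^2\theta/2$. Therefore
$$\sum_{t\in I}\langle p_t-s_t,z_t\rangle=\phi\sum_{t\in I}\langle f_t-s_t,z_t\rangle\le\frac{\phi^2\theta}2+\frac\gamma2U_I-\phi^2\theta\,\mathbb 1[I\text{ is complete}].$$

Let $E$ be an initial segment of the rounds played at scale $\theta$. It consists of some number $n'$ of complete blocks and at most one incomplete block. By (7), the slow copy has regret at most $\theta\ln K+\gamma U_E$ on $E$. Adding the bounds for the blocks, and using $\ln K+\phi^2/2\le K$,
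$$\sum_{t\in E}\langle p_t,z_t\rangle-Z_E(b)\le K\theta-n'\phi^2\theta/2+2\gamma U_E .$$
When $n'=n$, the first two terms sum to at most $-4K\theta$. The scales finished by time $t$ sum to $\theta_t-\theta_0$. Hence
$$\sum_{j\le t}\big(\langle p_j,z_j\rangle-z_j(b)\big)\le-4K(\theta_t-\theta_0)+K\theta_t+2\gamma U_{[1,T]} .$$
So the claimed inequality holds with
$$W=2\gamma U_{[1,T]}+\max_{0\le t\le T}\sum_{j\le t}\big(\ell_j(u_j)-\langle p_j,z_j\rangle\big)+\sum_b\max_{0\le t\le T}\sum_{j\le t}\big(z_j(b)-\ell_j(b)\big).$$

It remains to bound the mean of each term.

For the first term, each round adds at most $2K$ to $\mathbf E[U_{[1,T]}]$. So its mean is at most $4K\sqrt T$.

The summands of the second term lie in $[-2,1]$ and have conditional means in $[0,K\gamma]$. By Doob's $L^2$ inequality, its mean is at most $K\sqrt T+4\sqrt T$.

For the third term, write $p=p_j(b)$ and $\ell=\ell_j(b)$. Since $y/(1+y)\le\ln(1+y)$ for $y\geq 0$, we have $\gamma\ell/(p+\gamma)\le\ln(1+\gamma\ell/p)$. So, conditionally on the past and on $\ell_j$,
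$$\mathbf E\big[e^{\gamma z_j(b)/2}\big]\le1+\frac p2\cdot\frac{\gamma\ell}p\le e^{\gamma\ell/2}.$$
By the maximal inequality for nonnegative supermartingales, each maximum in the third term exceeds $y$ with probability at most $e^{-\gamma y/2}$. The third term thus has mean at most $2K\sqrt T$.

Since $K\ge2$, the total is at most $9K\sqrt T$. ∎

### Proof of Lemma 4

Truncate the last run at the stopping time. For a run and any action $b$, let $Y(b)$ be the sum of $\ell_t(b)-\ell_t(u_t)$ over the run. The regret equals
$$\sum_t\big(\ell_t(a_t)-\ell_t(u_t)\big)+\max_b\Big(-\sum_{\text{runs}}Y(b)\Big).\tag{9}$$
Stage $r$ begins with probability at most $P_r$, and it has at most $K$ runs.

**The cost of probing.** Given $\ell_t$ and $u_t$, the mean of $\ell_t(a_t)-\ell_t(u_t)$ is $\delta\sum_{b\in Q}(\ell_t(b)-\ell_t(u_t))$. This equals $\delta$ times the mean increment of $\sum_{b\in Q}\hat Y(b)$. In stage $r$, each counter ends its run at no more than $\beta_r+1/\delta$. So the first term of (9) has mean at most
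$$\sum_{r\ge1}\delta K^2(\beta_r+1/\delta)P_r=\sum_{r\ge1}(\beta_{r-1}/8+K^2)P_r .\tag{10}$$

**The gain from completed stages.** Apply Lemma 2(3) to each run, padded with zero losses to length $T$. For all $b$, it gives
$$-Y(b)\le B:=4K\theta_{\min}(T)+W.$$
Here $B\ge0$, and the mean of $B$ given the history before the run is at most $11K^2\sqrt T/\phi$.

Call stage $r$ *accurate* if $|\hat Y(b)-Y(b)|\le\beta_r/2$ at the end of each of its runs, for each $b$ active in that run. In a complete and accurate stage, every action $b$ is retired in a run with $Y(b)\ge\beta_r/2$. So the second term of (9) is at most
$$\sum_{\text{runs}}B-\sum_{r\ge1}\frac{\beta_r}2\,\mathbb 1[\text{stage }r\text{ is complete and accurate}].\tag{11}$$

The increments of $\hat Y(b)-Y(b)$ are martingale differences with second moment at most $1/\delta+2\le2/\delta$. The runs of a stage have total length at most $T$. By Chebyshev's inequality, stage $r$ is inaccurate with probability at most $8KT/(\delta\beta_r^2)$. Moreover,
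$$\sum_{r\ge1}\frac{\beta_r}2\cdot\frac{8KT}{\delta\beta_r^2}\le\frac{8KT}{\delta\beta_1}=\frac{64K^3T}R\le\frac R4 .$$

**Total.** The assumption on $R$ gives $K^2+11K^3\sqrt T/\phi\le R/8\le\beta_{r-1}/8$. Adding (10) to the mean of (11), the expected regret is at most
$$\frac14\sum_{r\ge1}\beta_{r-1}P_r-\frac12\sum_{r\ge1}\beta_rP_{r+1}+\frac R4=\frac34R-\frac14\sum_{r\ge1}\beta_{r-1}P_r,$$
where the equality uses $\beta_0P_1=R$. ∎
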